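\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bF}{\mathbf F}
\newcommand{\bH}{\mathbf H}
\newcommand{\bL}{\mathbf L}
\newcommand{\bJ}{\mathbf J}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}
\begin{document}
\title{The price of ambiguity in discrete-time robust linear-quadratic control with learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the discrete-time linear-quadratic problem with unknown system matrices under a multiple-priors criterion, for a controller who observes the state. Regret theory locates its value over $N$ periods only up to an error of order $\sqrt N$. We prove that, for every compact convex set of stabilizable models, the worst-case cost need exceed that of a controller who is told the model by only $O(\log N)$. When the worst model is nondegenerate, we determine the value up to $o(1)$. The excess converges to the maximum of an explicit function of a covariance matrix, and a Gaussian prior of width $N^{-1/2}$ is asymptotically least favourable. A hedging problem shows that the logarithm is sharp, that convexity cannot be dropped, and that low-regret controllers cannot in general attain these bounds.
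\end{abstract}

\section{Introduction}
The multiple-priors criterion is a standard way to control a system that depends on an unknown parameter $\gamma\in\Gamma$: one minimizes the largest expected cost over a set $\Lambda$ of distributions of $\gamma$. Hu and Wang \cite{HW} proved a maximum principle for it in continuous time, and He \cite{He} did so in discrete time. Their conditions contain a reference probability $\lambda^*\in\Lambda$ obtained by compactness, which \cite{He} determines in an example with two models. In these works the control is the same noise-adapted process for every $\gamma$, so nothing is learned about $\gamma$. A controller who observes the state does learn, as in the adaptive robust approach of Bielecki et al. \cite{BC}, and its actions affect what it learns. The value, the reference probability and the optimal control are then hard to describe, even for the linear-quadratic (LQ) problem
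$$x_{k+1}=Ax_k+Du_k+B_{k+1},\qquad \gamma=(A\ \,D)\ \text{unknown}.$$

Most work on this system concerns regret, the excess over the optimal cost of the true model. Regret of order $\sqrt N$ is attainable up to logarithms and is unavoidable in general \cite{AS,SF,ZS}. Logarithmic or polylogarithmic regret needs extra structure, such as identifiability of the optimal gain in closed loop \cite{CCK,Liu,VZL}. Sharp regret results for special models are given in \cite{CE,Jia}, and minimax adaptive control under adversarial disturbances is studied in \cite{DB,Ra}. The work closest to our criterion is that of Wang and Si \cite{WS} on finite Markov decision processes. They identify the robust long-run average with the optimal average of the worst model, and they obtain a transient value of constant order.

Here we study the \emph{price of ambiguity} $\Pi_N$, the difference between the robust value and the value for a controller who is told $\gamma$. If $\Lambda$ contains all priors and $y^N_\gamma(u)$ is the expected cost of the control $u$ in the model $\gamma$, then
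$$\Pi_N=\inf_u\sup_{\gamma\in\Gamma}y^N_\gamma(u)-\sup_{\gamma\in\Gamma}\inf_u y^N_\gamma(u).$$
The second term is given by the Riccati equation, so finding $\Pi_N$ amounts to finding the robust value. To our knowledge, the best available estimate for the LQ problem is the order $\sqrt N$ inherited from regret bounds.

We obtain three results. First, $\Pi_N=O(\log N)$ for \emph{every} compact convex set of stabilizable pairs (Theorem \ref{log}). No common stabilizing gain and no identifiability are assumed, and sets of priors defined by convex moment bounds are allowed. Second, if the worst model is unique and nondegenerate, then
\begin{equation}\label{main}
\lim_{N\to\infty}\Pi_N=\max_{\Sigma\succeq0}\Big\{\int_0^1\tr\big[\bL(I+t\Sigma\bF)^{-1}\Sigma\big]dt-\tr(\bH\Sigma)\Big\}
\end{equation}
(Theorem \ref{exact}). Here $\bF$ is the closed-loop Fisher information, $\bL$ measures the loss from a wrong gain, and $\bH$ is the curvature of the optimal cost along $\partial\Gamma$, all at the worst model. The proof exhibits nearly optimal controls and asymptotically Gaussian reference probabilities. Third, examples show that the order $\log N$ occurs, that $\Pi_N\ge c\sqrt N$ for a smooth nonconvex $\Gamma$, and that low regret and robust optimality can exclude each other (Theorem \ref{ex}).

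The main obstacle is that a gain $K$ reveals only $A+DK$, while exploring the other directions costs too much. We do not explore them. Instead we add the adjoint process of the maximum principle to the innovation in recursive least squares. This pushes the estimate towards expensive models, and on a convex set it cancels the first-order effect of the estimation error on the cost.

Several tools are borrowed. The recursion is an online Newton step \cite{HAK} with a composite term \cite{DS}. Cost-biased estimation goes back to Kumar and Becker \cite{KB}, whose bias has the opposite sign. Stabilization by switching is in the spirit of \cite{FB}, and testing the worst model before falling back on learning appears in \cite{WS}. Our lower bound combines the van Trees method of \cite{ZS} with the regression of controls on states from \cite{SF}. Matching a linear estimator with a Gaussian prior is familiar from \cite{Pi}.

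Section 2 states the problem and three preliminary lemmas. Section 3 proves the two main theorems. Section 4 treats a robust hedging problem.

\subsubsection*{Notation.}
We write $|\cdot|$ for the Euclidean or Frobenius norm, and $|x|_G^2=\langle x,Gx\rangle$. A quadratic form is identified with its symmetric operator, so $\bH(v)=\langle v,\bH v\rangle$. Constants $C,c>0$ and $\alpha\in(0,1)$ may vary between occurrences. They depend on the data and on parameters already fixed, but never on $N$ or on the true $\gamma$. The symbol $O_{L^p}(a)$ denotes a random variable of $L^p$ norm at most $Ca$. An event is \emph{negligible} if its probability is $O(N^{-4})$.

The vectors $B_k\in\mathbb R^n$, $k\ge1$, and $\xi_k\in\mathbb R^m$, $k\ge0$, are independent standard Gaussians, and $\mathcal F_k$ is generated by those with index at most $k$. The $\xi_k$ serve only for randomization. A control is \emph{admissible}, $u\in\mathcal U$, if each $u_k\in\mathbb R^m$ is a Borel function of $(x_j,\xi_j)_{j\le k}$, the same function for all $\gamma$.

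\section{Problem formulation}
Let $\Gamma\subset\mathbb R^{n\times(n+m)}$, let $Q,R$ be positive definite, and fix $x_0\in\mathbb R^n$. For $\gamma=(A\ \,D)\in\Gamma$ the state obeys
\begin{equation}\label{state}
x_{k+1}=\gamma z_k+B_{k+1},\qquad z_k=\begin{pmatrix}x_k\\u_k\end{pmatrix}.
\end{equation}
Any known nondegenerate noise covariance reduces to this case by a change of coordinates. Set
$$y^N_\gamma(u)=\E_\gamma\sum_{k=0}^{N-1}\big(|u_k|_R^2+|x_{k+1}|_Q^2\big),\qquad J_N(u)=\sup_{\lambda\in\Lambda}\int_\Gamma y^N_\gamma(u)\lambda(d\gamma),$$
and let $V_N(\gamma)=\inf_{u\in\mathcal U}y^N_\gamma(u)$. We use the following assumptions.
\begin{description}
\item[(H1)] $\Gamma$ is compact and consists of stabilizable pairs.
\item[(H2)] $\Gamma$ is convex.
\item[(H3)] $\Lambda$ is a nonempty, convex, weakly compact set of probability measures on $\Gamma$. If $\lambda\in\Lambda$ and a probability measure $\mu$ satisfies $\int g\,d\mu\le\int g\,d\lambda$ for all continuous convex $g$, then $\mu\in\Lambda$.
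\end{description}
Assumption (H3) holds for the set of all priors. It also holds for any nonempty set defined by bounds $\int g_i\,d\lambda\le c_i$ with continuous convex $g_i$, for example a given mean and an upper bound on the covariance.

Define the Riccati map $\mathcal T_\gamma$ by $|x|^2_{\mathcal T_\gamma(P)}=|x|_Q^2+\min_u\{|u|_R^2+|Ax+Du|_P^2\}$. Under (H1) it has a unique positive definite fixed point $P_\gamma$. Put
$$W_\gamma=R+D^\top P_\gamma D,\quad K_\gamma=-W_\gamma^{-1}D^\top P_\gamma A,\quad Z_\gamma=\begin{pmatrix}I\\K_\gamma\end{pmatrix},\quad M_\gamma=\gamma Z_\gamma,\quad\rho(\gamma)=\tr P_\gamma.$$
Then $\rho(\gamma)$ is the optimal average cost in the model $\gamma$, and
\begin{equation}\label{ric}
P_\gamma=Q+K_\gamma^\top RK_\gamma+M_\gamma^\top P_\gamma M_\gamma.
\end{equation}
Let $P^{(j)}_\gamma=\mathcal T_\gamma^j(0)$, and define $W_\gamma^{(j)},K_\gamma^{(j)}$ from $P_\gamma^{(j)}$ in the same way. Completion of squares gives the classical formulas $V_N(\gamma)=x_0^\top(P^{(N+1)}_\gamma-Q)x_0+\sum_{j=1}^N\tr P_\gamma^{(j)}$ and
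\begin{equation}\label{reg}
y^N_\gamma(u)=V_N(\gamma)+\E_\gamma\cR_\gamma(u),\qquad \cR_\gamma(u)=\sum_{k=0}^{N-1}\big|u_k-K_\gamma^{(N-k)}x_k\big|^2_{W_\gamma^{(N-k)}}.
\end{equation}

\begin{lemma}\label{basic}
Suppose (H1) holds.

(i) The maps $\gamma\mapsto P_\gamma,K_\gamma$ are smooth near $\Gamma$. The derivative of $P_\gamma$ in a direction $w$ is a linear function of $wZ_\gamma$, and
\begin{equation}\label{lip}
|P_{\gamma'}-P_\gamma|\le C|(\gamma'-\gamma)Z_\gamma|+C|\gamma'-\gamma|^2,\qquad\gamma,\gamma'\in\Gamma.
\end{equation}

(ii) There is $\varepsilon_0>0$ such that $|(A+DK)x|_{P_\gamma}\le\alpha|x|_{P_\gamma}$ whenever $\gamma\in\Gamma$ and $|K-K_\gamma|\le\varepsilon_0$.

(iii) $P_\gamma^{(j)},K_\gamma^{(j)},W_\gamma^{(j)}$ are within $C\alpha^j$ of $P_\gamma,K_\gamma,W_\gamma$. Hence $V_N-N\rho$ converges uniformly on $\Gamma$ to a continuous function.
\end{lemma}
\begin{proof}
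By \eqref{ric}, $M=M_\gamma$ is stable, so $X\mapsto X-M^\top XM$ is invertible. The implicit function theorem gives smoothness. When \eqref{ric} is differentiated, the terms containing the derivative of $K_\gamma$ cancel, because $RK_\gamma+D^\top P_\gamma M=0$. What remains is
$$\dot P-M^\top\dot PM=(wZ_\gamma)^\top P_\gamma M+M^\top P_\gamma wZ_\gamma.$$
Taylor's formula and compactness yield \eqref{lip}.

Choose $c\in(0,1)$ with $Q\succeq cP_\gamma$ on $\Gamma$. Then $M^\top P_\gamma M\preceq(1-c)P_\gamma$, which implies (ii). The map $\mathcal T_\gamma$ is monotone and concave, and $\mathcal T_\gamma(0)=Q$. Thus $\mathcal T_\gamma(tP_\gamma)\succeq(t+c(1-t))P_\gamma$ for $t\in[0,1]$. By induction $(1-(1-c)^j)P_\gamma\preceq P_\gamma^{(j)}\preceq P_\gamma$, and (iii) follows.
\end{proof}

Write $\rho^*=\max_{\lambda\in\Lambda}\int\rho\,d\lambda$. The next lemma is a form of the classical duality for the convex order \cite{St}.

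\begin{lemma}\label{dual}
Under (H1)--(H3), for every $\varepsilon>0$ there is a continuous convex $g\ge\rho$ on $\Gamma$ with $\sup_{\lambda\in\Lambda}\int g\,d\lambda\le\rho^*+\varepsilon$.
\end{lemma}
\begin{proof}
Fix $\lambda\in\Lambda$. The functional $p(f)=\inf\{\int g\,d\lambda:g\ge f\text{ continuous and convex}\}$ is sublinear on $C(\Gamma)$. The Hahn--Banach theorem gives a linear $\mu\le p$ with $\mu(\rho)=p(\rho)$. Since $p(f)\le\max f$, the functional $\mu$ is a probability measure. It belongs to $\Lambda$ by (H3), so $p(\rho)\le\rho^*$. Thus $\sup_\lambda\inf_g\int g\,d\lambda\le\rho^*$. The integral is bilinear and separately continuous, both sets are convex, and $\Lambda$ is compact. The minimax theorem \cite{Si} therefore lets us exchange $\sup$ and $\inf$.
\end{proof}

\begin{lemma}[Safe control]\label{safe}
Under (H1) there is an admissible control with the following properties, for every $\gamma\in\Gamma$ and with constants independent of $x_0$.

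(i) $|z_k|\le C\sum_{j\le k}\alpha^{k-j}\omega_j$, where $\omega_0=|x_0|+|\xi_0|$ and $\omega_j=|B_j|+|\xi_j|$ for $j\ge1$.

(ii) For each $\varepsilon>0$ there are estimators $\hat\gamma_T$, based on the first $T$ steps and taking finitely many values in $\Gamma$, such that $\Prob_\gamma(|\hat\gamma_T-\gamma|>\varepsilon)\le C(1+|x_0|^2)e^{-cT}$.
\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

\begin{remark}\label{guard}\upshape
We call a linear feedback \emph{guarded} if it is replaced for good by the safe control as soon as $|x_k|>\log^2N$. The controls in our two theorems have boundedly many phases, each being the safe control or a guarded feedback with bounded gains. Hence $|z_k|\le C(\log^2N+\max_{j\le N}\omega_j)$. The total cost and $\cR_\gamma$ are then $O_{L^2}(N\log^4N)$, so negligible events contribute $o(1)$ to their expectations. Suppose a phase starts from a state of size $O(\log N)$, and all but boundedly many of its gains are within $\varepsilon_0$ of $K_\gamma$. By Lemma \ref{basic}(ii), its guard is triggered only on a negligible event.
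\end{remark}

The problem to be studied is
$$\text{minimize } J_N(u)\ \text{ over } u\in\mathcal U,\eqno(\star)$$
and its price of ambiguity is $\Pi_N=\inf_uJ_N(u)-\sup_{\lambda\in\Lambda}\int V_N\,d\lambda\ge0$.

\section{The price of ambiguity}
\subsection{Least squares driven by the adjoint process}
Assume (H1) and (H2), and let $g\ge\rho$ be continuous and convex. No constant in this subsection or the next depends on $g$. Fix $\varepsilon>0$ such that $|K_\theta-K_\gamma|\le\varepsilon_0$ for $\theta,\gamma\in\Gamma$ with $|\theta-\gamma|\le2\varepsilon$. Let $\Gamma_0\subset\Gamma$ be compact and convex, with diameter at most $2\varepsilon$.

We define estimates $\theta_j\in\Gamma_0$, starting from a minimizer $\theta_0$ of $g$ on $\Gamma_0$. At the two times $k=2j,2j+1$ we apply $u_k=K_{\theta_j}x_k$. Write $P_j=P_{\theta_j}$ and $M_j=M_{\theta_j}$, and let $\Phi_j$ be the linear map $\theta\mapsto\theta Z_{\theta_j}$. With $\beta\ge1$ and $L_0=1+\max_\Gamma|P_\gamma|$, set $G_j=\beta I+\sum_{i\le j}\Phi_i^\top\Phi_i$ and
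\begin{align}
q_j&=\sum_{k=2j}^{2j+1}\big[L_0(x_{k+1}-M_jx_k)+2P_jM_jx_k\big]x_k^\top,\label{q}\\
\theta_{j+1}&=\argmin_{\theta\in\Gamma_0}\Big\{2g(\theta)-\langle q_j,\Phi_j\theta\rangle+\tfrac12|\theta-\theta_j|_{G_j}^2\Big\}.\label{rec}
\end{align}
The first term in \eqref{q} is the least squares innovation. The second is the adjoint process of the stationary problem in the model $\theta_j$. If $\Lambda$ contains all priors, a constant $g$ will suffice, and \eqref{rec} is just a projection. Put
$$\Delta_j=\Phi_j(\gamma-\theta_j),\qquad \ell_j=|\Phi_jG_j^{-1/2}|^2,\qquad s_j=|\theta_{j+1}-\theta_j|_{G_j}.$$

\begin{lemma}\label{ons}
For $\gamma\in\Gamma_0$, with all sums over $0\le j<J$, we have pathwise
$$\sum\Big[2g(\theta_j)-2g(\gamma)+\langle q_j,\Delta_j\rangle-\tfrac12|\Delta_j|^2\Big]\le2\beta\varepsilon^2+\tfrac12\sum\ell_j|q_j|^2,$$
$$\sum s_j^2\le\sum\ell_j|q_j|^2,\qquad\sum\ell_j\le C\log(1+J).$$
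\end{lemma}
\begin{proof}
The objective in \eqref{rec} is strongly convex in $|\cdot|_{G_j}$. Hence, for $\theta\in\Gamma_0$,
$$2g(\theta_{j+1})-2g(\theta)+\langle q_j,\Phi_j(\theta-\theta_{j+1})\rangle\le\tfrac12|\theta-\theta_j|_{G_j}^2-\tfrac12|\theta-\theta_{j+1}|_{G_j}^2-\tfrac12s_j^2.$$
Adding $\langle q_j,\Phi_j(\theta_{j+1}-\theta_j)\rangle\le\frac12\ell_j|q_j|^2+\frac12s_j^2$ gives
$$2g(\theta_{j+1})-2g(\theta)+\langle q_j,\Phi_j(\theta-\theta_j)\rangle\le\tfrac12|\theta-\theta_j|_{G_j}^2-\tfrac12|\theta-\theta_{j+1}|_{G_j}^2+\tfrac12\ell_j|q_j|^2.$$
For the first claim take $\theta=\gamma$ and sum, using $|\gamma-\theta_j|^2_{G_j}=|\gamma-\theta_j|^2_{G_{j-1}}+|\Delta_j|^2$ and $g(\theta_0)\le g(\theta_J)$. For the second take $\theta=\theta_j$ and sum. The third follows from $\ell_j=\tr(I-G_j^{-1}G_{j-1})\le\log\det G_j-\log\det G_{j-1}$, since the $\Phi_j$ are bounded.
\end{proof}

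\begin{lemma}\label{local}
For each $a>0$ there are $C_0,C$ such that the following holds with $\beta=C_0\log N$. If $N\ge2$, $2J\le N$, $\gamma\in\Gamma_0$ and $|x_0|^2\le a\log N$, then the control above satisfies
$$y_\gamma^{2J}(u)\le2Jg(\gamma)+C\log N.$$
\end{lemma}
\begin{proof}
\textbf{Step 1: (Cancelling the first-order error)} Let $U_j(x)=x^\top(P_j-Q)x\ge0$. For $k=2j,2j+1$ we have $x_{k+1}=(M_j+\Delta_j)x_k+B_{k+1}$, so \eqref{ric} gives
$$\E\big[|u_k|_R^2+|x_{k+1}|_Q^2+U_j(x_{k+1})\mid\mathcal F_k\big]-U_j(x_k)=\rho(\theta_j)+2\langle P_jM_jx_k,\Delta_jx_k\rangle+|\Delta_jx_k|_{P_j}^2.$$
On the other hand,
$$\E\langle q_j,\Delta_j\rangle=\E\sum_{k=2j}^{2j+1}\big[2\langle P_jM_jx_k,\Delta_jx_k\rangle+L_0|\Delta_jx_k|^2\big].$$
Since $\Delta_j$ is $\mathcal F_{2j}$-measurable, $\E|\Delta_jx_{2j+1}|^2\ge\E|\Delta_j|^2$. Summing over $k$, we get
$$y_\gamma^{2J}(u)\le U_0(x_0)+\E\sum_{j<J}\big[2g(\theta_j)+\langle q_j,\Delta_j\rangle-|\Delta_j|^2+(U_{j+1}-U_j)(x_{2j+2})\big].$$
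By Lemma \ref{ons}, $y_\gamma^{2J}(u)\le2Jg(\gamma)+C|x_0|^2+2\beta\varepsilon^2+\E\,\Xi$, where
$$\Xi=\sum_{j<J}\big(\ell_j|q_j|^2+|x_{2j+2}|^2|P_{j+1}-P_j|\big).$$

\textbf{Step 2: ($\E\,\Xi\le C\log N$)} Until $C_0$ is chosen, constants do not depend on $\beta$. Put $X_j=|x_{2j}|+|x_{2j+1}|+|x_{2j+2}|$ and $S=\sum_{j<J}\ell_jX_j^4$. Let $\nu_j=|B_{2j+1}|+|B_{2j+2}|$, with $|x_0|$ added when $j=0$, and let $\bar\nu=\max_{j<J}\nu_j$. Lemma \ref{basic}(ii) and Jensen's inequality give
\begin{equation}\label{X}
X_j^4\le C\sum_{i\le j}\alpha^{j-i}\nu_i^4.
\end{equation}
We have $|q_j|\le CX_j^2$, hence $\sum s_j^2\le CS$. By \eqref{lip}, $|P_{j+1}-P_j|\le C(\sqrt{\ell_j}\,s_j+s_j^2/\beta)$. Therefore
\begin{equation}\label{Xi}
\Xi\le CS(1+\bar\nu^2/\beta).
\end{equation}

The factors $\ell_j$ and $X_j$ in $S$ are dependent. We separate them by showing that $\ell_j$ cannot grow quickly. For $i<j$, the inequalities $G_j\succeq G_i\succeq\beta I$ and $|\Phi_j-\Phi_i|\le C|\theta_j-\theta_i|$ imply
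$$\sqrt{\ell_j}\le|\Phi_jG_i^{-1/2}|\le\sqrt{\ell_i}+\frac C\beta\sum_{l=i}^{j-1}s_l,\qquad\text{so}\qquad\ell_j\le2\ell_i+\frac{C(j-i)}{\beta^2}\sum_{l=i}^{j-1}s_l^2.$$
Combine this with \eqref{X}. For each $l$, the sum of $(j-i)\alpha^{j-i}$ over $i\le l<j$ is bounded. Thus
$$S\le C\sum_{i<J}\ell_i\nu_i^4+C_1\beta^{-2}\bar\nu^4S.$$
Choose $C_0$ so large that $\{C_1\bar\nu^4>\beta^2/2\}$ is negligible. Outside this event we can absorb the last term, and \eqref{Xi} gives $\Xi\le C\sum\ell_i\nu_i^4$. Now $\ell_i$ is $\mathcal F_{2i}$-measurable and $\ell_0\le C/\beta$, so
$$\E\sum\ell_i\nu_i^4\le C|x_0|^4/\beta+C\,\E\sum\ell_i\le C\log N.$$
On the negligible event we use $\Xi\le CN(1+\bar\nu)^6$. By the Cauchy--Schwarz inequality its contribution is bounded.
\end{proof}

\subsection{The logarithmic bound}
\begin{theorem}[Logarithmic price of ambiguity]\label{log}
Let (H1) and (H2) hold. There is $C$ such that, for every $N\ge2$ and every continuous convex $g\ge\rho$ on $\Gamma$, some $u\in\mathcal U$ satisfies
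\begin{equation}\label{maj}
y^N_\gamma(u)\le Ng(\gamma)+C\log N\qquad\text{for all }\gamma\in\Gamma.
\end{equation}
If (H3) also holds, then $0\le\Pi_N\le C\log N$. Moreover, every $\lambda^*\in\Lambda$ with $\int\rho\,d\lambda^*=\rho^*$ is least favourable up to the same error:
$$\inf_uJ_N(u)\le\inf_u\int_\Gamma y^N_\gamma(u)\lambda^*(d\gamma)+C\log N.$$
\end{theorem}
\begin{proof}
For bounded $N$ the safe control suffices, since $g\ge0$. For large $N$, run it for $N_0\le C\log N$ steps. Here $N_0$ is chosen so that $N-N_0$ is even and $\{|\hat\gamma_{N_0}-\gamma|>\varepsilon\}$ is negligible. By Lemma \ref{safe}(i), this phase has expected cost at most $CN_0$, and $\{|x_{N_0}|^2>a\log N\}$ is negligible for a suitable $a$.

Then apply the guarded version of the control in Lemma \ref{local}, with $\Gamma_0=\{\theta\in\Gamma:|\theta-\hat\gamma_{N_0}|\le\varepsilon\}$. Outside the two events above, that lemma applies conditionally on $\mathcal F_{N_0}$. Remark \ref{guard} accounts for these events and for the guard. This proves \eqref{maj}.

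Under (H3), take $g$ from Lemma \ref{dual} with error $1/N$. Then $\inf_uJ_N(u)\le N\rho^*+C\log N$. Lemma \ref{basic}(iii) gives $\int V_N\,d\lambda^*\ge N\rho^*-C$, and both remaining claims follow.
\end{proof}

\subsection{The exact limit}
Gradients and boundaries are now taken in the affine hull of $\Gamma$, so some entries of $\gamma$ may be known. We add one assumption.
\begin{description}
\item[(H4)] $\Lambda$ is the set of all priors. The function $\rho$ has a unique maximizer $\gamma^*$ on $\Gamma$, and $\nabla\rho(\gamma^*)\ne0$. Near $\gamma^*$ the boundary $\partial\Gamma$ is $C^2$ with positive principal curvatures. The Hessian of $\rho|_{\partial\Gamma}$ at $\gamma^*$ is negative definite.
\end{description}
For a confidence ellipsoid, this says that the worst model is unique and satisfies strict complementarity and the usual second-order condition.

A star denotes evaluation at $\gamma^*$. Let $\mathbf n=\nabla\rho(\gamma^*)/|\nabla\rho(\gamma^*)|$ be the outer normal, and let $\mathbb T$ be the tangent space of $\partial\Gamma$ at $\gamma^*$. Parametrize the boundary by $\chi(v)=\gamma^*+v-\phi(v)\mathbf n$ for small $v\in\mathbb T$. Then $\phi(0)=0$, $\phi'(0)=0$ and $\phi''(0)\succ0$. Let $X^*$ be the stationary covariance, $X^*=M^*X^*M^{*\top}+I$. Let $K'$ be the derivative of $K_\gamma$ at $\gamma^*$, and put
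$$\kappa_\gamma=K_\gamma-K^*,\qquad\|\kappa\|_*^2=\tr(W^*\kappa X^*\kappa^\top).$$
The quadratic forms on $\mathbb T$ that appear in \eqref{main} are defined by
$$\bF(v)=\tr(vZ^*X^*Z^{*\top}v^\top),\qquad\bL(v)=\|K'v\|_*^2,\qquad\rho(\chi(v))=\rho^*-\bH(v)+o(|v|^2).$$
For $\Sigma\succeq0$ on $\mathbb T$ put $E_t=(I+t\Sigma\bF)^{-1}$ and $\Sigma_t=E_t\Sigma$. If $\Sigma$ is invertible, then $\Sigma_t=(\Sigma^{-1}+t\bF)^{-1}$. In general $0\preceq\Sigma_t\preceq\Sigma$ and $E_t=I-t\Sigma_t\bF$. Define
$$\Pi^\eta=\sup_{\Sigma\succeq0}\Big\{\int_0^1\tr(\bL\Sigma_t)dt-\tr\big((\bH-\eta I)\Sigma\big)\Big\},\qquad\eta\ge0.$$

\begin{lemma}\label{prog}
Assume (H1), (H2) and (H4).

(i) If $\gamma\in\Gamma$ and $\gamma Z^*=M^*$, then $\gamma=\gamma^*$.

(ii) For small $\eta\ge0$ the supremum is attained, and $\Pi^\eta\to\Pi^0$ as $\eta\to0$. Every maximizer satisfies
\begin{equation}\label{foc}
\int_0^1\bL(E_tv)dt\le\bH(v)-\eta|v|^2\quad(v\in\mathbb T),\qquad\Pi^\eta=\int_0^1t\tr(\bL\Sigma_t\bF\Sigma_t)dt.
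\end{equation}

(iii) $\Pi^0=0$ if and only if $\bL\preceq\bH$.
\end{lemma}
\begin{proof}
(i) By Lemma \ref{basic}(i), $\gamma-\gamma^*\in\mathbb T$. The segment from $\gamma^*$ to $\gamma$ lies in $\Gamma$, so positive curvature forces $\gamma=\gamma^*$.

(ii) For $\gamma$ near $\gamma^*$, let $\bar\rho(\gamma)$ be the average cost of the gain $K^*$ in the model $\gamma$. It is a smooth function of $\gamma Z^*$. By \eqref{reg}, $\bar\rho(\gamma)=\rho(\gamma)+(1+o(1))\|\kappa_\gamma\|_*^2$ as $\gamma\to\gamma^*$. Suppose $v\ne0$ and $\bF(v)=0$, that is, $vZ^*=0$. Then $\bar\rho(\chi(tv))=\bar\rho(\gamma^*-\phi(tv)\mathbf n)$. Comparing the terms in $t^2$ gives
$$\bH(v)-\bL(v)=\tfrac12|\nabla\rho(\gamma^*)|\,\phi''(0)[v,v]>0.$$
By compactness of the unit sphere there are $\eta_0>0$ and $C$ such that $\bH\succeq2\eta_0I$ and $\bL\preceq\bH-2\eta_0I+C\bF$. Also $\int_0^1\tr(\bF\Sigma_t)dt=\log\det(I+\Sigma\bF)$. For $\eta\le\eta_0$ the objective is therefore at most $C\log\det(I+\Sigma\bF)-\eta_0\tr\Sigma$. So maximizers exist and are uniformly bounded, and $\Pi^\eta\to\Pi^0$.

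The differential of $\Sigma\mapsto\Sigma_t$ is $E_t\,d\Sigma\,E_t^\top$. Varying a maximizer in the direction $v\otimes v$ gives the first part of \eqref{foc}. Varying it in the directions $\pm\Sigma$ gives $\tr((\bH-\eta I)\Sigma)=\int_0^1\tr(\bL E_t\Sigma E_t^\top)dt$. Since $E_t\Sigma E_t^\top=\Sigma_t-t\Sigma_t\bF\Sigma_t$, the second part follows.

(iii) If $\bL\preceq\bH$, the objective is nonpositive because $\Sigma_t\preceq\Sigma$. If $\Pi^0=0$, then $\Sigma=0$ is a maximizer, and \eqref{foc} reads $\bL\preceq\bH$.
\end{proof}

We shall use the van Trees inequality \cite{GL} in the following form. Let $v$ have density $p=\psi^2$ with $\psi\in C_c^\infty$, and put $\bJ_p=4\int\nabla\psi\otimes\nabla\psi$. Let the model be $\gamma(v)$ and the quantity to be estimated be $\varphi(v)$, both $C^1$ in $v$. Write $\bar\E$ for the joint expectation. Suppose the Fisher information $\bar\bF(e)=\bar\E\sum_{j<k}|(\gamma'(v)e)z_j|^2$ is finite. Then every square integrable estimator $\hat\varphi$ based on $(x_j,\xi_j)_{j\le k}$ satisfies
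\begin{equation}\label{vt}
\bar\E(\hat\varphi-\varphi)\otimes(\hat\varphi-\varphi)\succeq(\bar\E\varphi')(\bJ_p+\bar\bF)^{-1}(\bar\E\varphi')^\top.
\end{equation}

\begin{theorem}[Exact price of ambiguity]\label{exact}
Let (H1), (H2) and (H4) hold. Then $\Pi_N\to\Pi^0$. Equivalently,
$$\inf_{u\in\mathcal U}\sup_{\gamma\in\Gamma}y^N_\gamma(u)=V_N(\gamma^*)+\Pi^0+o(1).$$
For every maximizer $\Sigma^*$ in \eqref{main} there are priors $\lambda_N$ such that $\inf_u\int y^N_\gamma(u)\lambda_N(d\gamma)=\inf_uJ_N(u)-o(1)$ and such that, under $\lambda_N$, the law of $\sqrt N(\gamma-\gamma^*)$ converges to $\mathcal N(0,\Sigma^*)$.
\end{theorem}
\begin{proof}
Lemma \ref{basic}(iii) and the uniqueness of $\gamma^*$ give $\max_\Gamma V_N=V_N(\gamma^*)+o(1)$. So the two forms of the first claim agree.

\textbf{Step 1: (The lower bound)} This is trivial if $\mathbb T=\{0\}$. Otherwise fix a density $p$ on $\mathbb T$ as in \eqref{vt}, and take $\gamma=\chi(v/\sqrt N)$. Then
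\begin{equation}\label{VN}
\bar\E V_N(\gamma)=V_N(\gamma^*)-\int\bH(v)p(v)dv+o(1).
\end{equation}
We claim that every sequence of admissible controls satisfies
\begin{equation}\label{lb}
\liminf_{N\to\infty}\bar\E\cR_\gamma(u)\ge\int_0^1\tr\big[\bL(\bJ_p+t\bF)^{-1}\big]dt.
\end{equation}
Passing to a subsequence, we may assume $\bar\E\cR_\gamma(u)\le C$. Then $d_k=u_k-K_\gamma^{(N-k)}x_k$ satisfies $\sum\bar\E|d_k|^2\le C$.

Let $\bar x_{k+1}=M^*\bar x_k+B_{k+1}$ with $\bar x_0=x_0$. For $k\le N-\sqrt N$, the matrix $\tilde M_k=A+DK_\gamma^{(N-k)}$ equals $M^*+O(N^{-1/2})$ and contracts $|\cdot|_{P_\gamma}$. Moreover,
$$x_{k+1}-\bar x_{k+1}=\tilde M_k(x_k-\bar x_k)+(\tilde M_k-M^*)\bar x_k+Dd_k.$$
Young's convolution inequality yields $\sum_{k\le N-\sqrt N}\bar\E|z_k-Z^*\bar x_k|^2\le C$. Fix $0\le t'<t<1$, and let $\mathcal J=\{k:t'N\le k<tN\}$. The law of large numbers for $\bar x$ now gives
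\begin{equation}\label{lln1}
\frac1N\sum_{k\in\mathcal J}z_kz_k^\top\longrightarrow(t-t')Z^*X^*Z^{*\top}\quad\text{in }L^1.
\end{equation}
Taking $t'=0$ shows that the Fisher information about $v$ up to time $tN$ converges to $t\bF$.

Choose $C_2$ with $|\kappa_\gamma|\le C_2/\sqrt N$ on the support of the prior. Let $\hat\kappa$ minimize $\sum_{\mathcal J}|u_k-(K^*+\kappa)x_k|^2_{W^*}$ over $|\kappa|\le C_2/\sqrt N$. Projection onto a convex set does not increase the distance to its points, so
$$\sum_{\mathcal J}|u_k-K_\gamma x_k|^2_{W^*}\ge\sum_{\mathcal J}|(\hat\kappa-\kappa_\gamma)x_k|^2_{W^*}.$$
Up to $o(1)$, the expectation of the left side is the contribution of $\mathcal J$ to $\bar\E\cR_\gamma$. Since $N|\hat\kappa-\kappa_\gamma|^2$ is bounded, \eqref{lln1} shows that the right side has expectation $(t-t')N\bar\E\|\hat\kappa-\kappa_\gamma\|_*^2+o(1)$. Apply \eqref{vt} to $\varphi=\sqrt N\kappa_\gamma$, whose derivative in $v$ tends uniformly to $K'$. The contribution of $\mathcal J$ is thus at least
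$$(t-t')\tr[\bL(\bJ_p+t\bF)^{-1}]-o(1).$$
Summing over disjoint intervals and refining them proves \eqref{lb}.

For $\Sigma\succ0$, smooth cutoffs of the $\mathcal N(0,\Sigma)$ density give densities $p$ whose second moments tend to $\Sigma$ and for which $\bJ_p\to\Sigma^{-1}$. Let $\Sigma\to\Sigma^*$ and use \eqref{VN}, \eqref{lb} and a diagonal argument. We obtain priors $\lambda_N$ with the stated Gaussian limit and
$$\inf_uJ_N(u)\ge\inf_u\int y^N_\gamma(u)\lambda_N(d\gamma)\ge V_N(\gamma^*)+\Pi^0-o(1).$$
It remains to prove the matching upper bound for $\inf_uJ_N(u)$.

\textbf{Step 2: (A control for models near $\gamma^*$)} Fix a small $\eta>0$ and a maximizer $\Sigma$ for $\Pi^\eta$. Let $r>0$ be small; the constants $C$ in this step do not depend on $r$. Put $T=\lceil\sqrt N\rceil$. Divide the time axis into blocks of length $T$, leaving between $T$ and $2T$ final steps. With $\mathrm{pr}$ the orthogonal projection onto $\mathbb T$, define
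$$Y_k=\frac1N\,\mathrm{pr}\sum_{j<k}(x_{j+1}-\gamma^*z_j)(Z^*x_j)^\top.$$
Let $\hat\kappa_k$ be the $\|\cdot\|_*$-projection of $K'\Sigma_{k/N}Y_k$ onto the ball $\{\|\kappa\|_*\le r\}$. The control $u^\circ$ uses the gain $K^*+\hat\kappa_k$ on the block starting at $k$. At each final step $j$ it uses $K_{\gamma^*}^{(N-j)}$. In particular, its gain on the first block is $K^*$.

Write $w=\gamma-\gamma^*$ and $v=\mathrm{pr}\,w$. Consider $\gamma\in\Gamma$ with $|w|\le\varepsilon$, where now $\varepsilon\le r$ is so small that $\|\kappa_\gamma\|_*\le r$. Put $\sigma=|w|+N^{-1/2}$ and $\bar r=r+N^{-1/4}$. All but boundedly many gains are within $\varepsilon_0$ of $K_\gamma$, so each moment of $x_j$ is bounded. On the blocks the closed-loop matrix is $M^*+O(r)$. Therefore
$$x_{j+1}x_{j+1}^\top-M^*x_jx_j^\top M^{*\top}-I$$
is a martingale difference bounded in $L^4$, plus $O_{L^4}(r)$. Sum over $j$, apply Burkholder's inequality and invert $X\mapsto X-M^*XM^{*\top}$. For every union $\mathcal J$ of consecutive blocks we get
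\begin{equation}\label{lln2}
\sum_{j\in\mathcal J}x_jx_j^\top=|\mathcal J|X^*+O_{L^4}(\bar r|\mathcal J|).
\end{equation}

Let a block start at $k=tN$. We have $x_{j+1}-\gamma^*z_j=wz_j+B_{j+1}$ and $z_j=Z^*x_j+O(r|x_j|)$. Hence \eqref{lln2} gives
$$Y_k=t\bF v+\zeta_k+O_{L^4}(\bar r|w|+|w-v|),\qquad\zeta_k=\frac1N\,\mathrm{pr}\sum_{j<k}B_{j+1}(Z^*x_j)^\top.$$
Here $\zeta_k=O_{L^4}(N^{-1/2})$ has mean zero and covariance $(t\bF+O(\bar r))/N$. Since $\kappa_\gamma=K'v+O(|w-v|+|w|^2)$,
$$K'\Sigma_tY_k-\kappa_\gamma=K'(\Sigma_t\zeta_k-E_tv)+O_{L^4}(\bar r|w|+|w-v|).$$
The projection does not increase the $\|\cdot\|_*$-distance to $\kappa_\gamma$. So $\hat\kappa_k-\kappa_\gamma=O_{L^4}(\sigma)$ and
$$\E_\gamma\|\hat\kappa_k-\kappa_\gamma\|_*^2\le\bL(E_tv)+\frac tN\tr(\bL\Sigma_t\bF\Sigma_t)+C(\bar r\sigma^2+\sigma|w-v|).$$
By \eqref{lln2}, Lemma \ref{basic}(iii) and the Cauchy--Schwarz inequality, the block contributes at most $T\E_\gamma\|\hat\kappa_k-\kappa_\gamma\|_*^2+CT\bar r\sigma^2$ to $\E_\gamma\cR_\gamma(u^\circ)$. The final steps contribute at most $CT|w|^2+\Psi(\gamma)$, where
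$$\Psi(\gamma)=C\sum_{j\ge1}\big|(K_\gamma^{(j)}-K_\gamma)-(K_{\gamma^*}^{(j)}-K^*)\big|^2.$$
By dominated convergence, $\Psi(\gamma)\to0$ as $\gamma\to\gamma^*$. Replacing the sum over blocks by an integral costs at most $CT\sigma^2\le CN\bar r\sigma^2$. Using both parts of \eqref{foc}, we arrive at
\begin{equation}\label{ub}
\E_\gamma\cR_\gamma(u^\circ)\le N\big(\bH(v)-\eta|v|^2\big)+\Pi^\eta+CN(\bar r\sigma^2+\sigma|w-v|)+\Psi(\gamma).
\end{equation}

Write $\gamma=\chi(v)-h\mathbf n$ with $h\ge0$. Then $|w-v|\le C|v|^2+h$ and $\sigma\le\bar r$, so the third term in \eqref{ub} is at most $C\bar r(1+N|v|^2+Nh)$. For small $\varepsilon$ and large $N$ we also have
$$V_N(\gamma)+\Psi(\gamma)\le V_N(\gamma^*)+\frac\eta2-N\Big(\bH(v)-\frac\eta2|v|^2+\frac h2|\nabla\rho(\gamma^*)|\Big).$$
Fix first $r$ and then $\varepsilon$ sufficiently small. There is then $c_1>0$ such that, for all large $N$,
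\begin{equation}\label{near}
y^N_\gamma(u^\circ)\le V_N(\gamma^*)+\Pi^\eta+\eta-c_1N|w|^2\qquad(\gamma\in\Gamma,\ |w|\le\varepsilon).
\end{equation}

\textbf{Step 3: (A test on the first block)} By Lemma \ref{prog}(i) and compactness, there is $\delta>0$ with $|wZ^*|^2\ge2\delta$ for all $\gamma\in\Gamma$ with $|w|\ge\varepsilon$. Under the gain $K^*$ the residuals are $e_k=x_{k+1}-M^*x_k=wZ^*x_k+B_{k+1}$. We \emph{reject} at the first $k\le T$ with $|x_k|>\log N$, or at time $T$ if $\sum_{k<T}|e_k|^2>(n+\delta)T$. Otherwise we \emph{accept}.

If $|w|\ge\varepsilon$, acceptance is negligible. Indeed, $\E[|e_k|^2\mid\mathcal F_{k-1}]\ge n+2\delta$ for $k\ge1$. For large $N$, acceptance therefore forces
$$\sum_{k=1}^{T-1}1_{\{|x_{k-1}|\le\log N\}}\big(|e_k|^2-\E[|e_k|^2\mid\mathcal F_{k-1}]\big)\le-\delta T/2.$$
The even terms and the odd terms each form a martingale difference sequence. So the sum is $O_{L^{20}}(\sqrt T\log^2N)$, and Markov's inequality applies.

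There is also $\varepsilon_1\in(0,\varepsilon)$ such that rejection is negligible for $|w|\le\varepsilon_1$. To see this, use Lemma \ref{basic}(ii) and Young's inequality to get
$$\Big(\sum_{k<T}|e_k|^2\Big)^{1/2}\le(1+C|w|)\Big(\sum_{k=1}^T|B_k|^2\Big)^{1/2}+C,\qquad\max_{k\le T}|x_k|\le C\Big(1+\max_{k\le T}|B_k|\Big),$$
and apply Gaussian tail bounds.

\textbf{Step 4: (All models)} Define $u$ as follows. Follow $u^\circ$ until the test ends. After acceptance, continue with $u^\circ$, guarded. After rejection, run the safe control for $T$ steps, compute the estimator $\hat\gamma$ of Lemma \ref{safe}(ii) with a small accuracy $\varepsilon_2$, and then use the guarded gain $K_{\hat\gamma}$.

By Lemmas \ref{basic} and \ref{safe} and Remark \ref{guard}, the rejection event contributes at most $C\varepsilon_2^2N+o(N)$ to $\E_\gamma\cR_\gamma(u)$, uniformly on $\Gamma$. Here $C$ does not depend on $\varepsilon_2$. Choose $c_2>0$ with $2c_2\le c_1\varepsilon_1^2$ and $\rho(\gamma)\le\rho^*-2c_2$ for $|w|\ge\varepsilon$. Then fix $\varepsilon_2$ so that this contribution is at most $c_2N$ for large $N$. There are three cases.
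\begin{itemize}
\item If $|w|\le\varepsilon_1$, then $u=u^\circ$ outside a negligible event, so $y^N_\gamma(u)\le y^N_\gamma(u^\circ)+o(1)$.
\item If $\varepsilon_1<|w|\le\varepsilon$, the acceptance event contributes at most $\E_\gamma\cR_\gamma(u^\circ)+o(1)$, because $\cR_\gamma(u^\circ)\ge0$. Thus $y^N_\gamma(u)\le y^N_\gamma(u^\circ)+c_2N+o(1)$, and the last term of \eqref{near} absorbs $c_2N$.
\item If $|w|>\varepsilon$, then $y^N_\gamma(u)\le V_N(\gamma)+c_2N+o(1)\le V_N(\gamma^*)$ for large $N$.
\end{itemize}
Hence $J_N(u)\le V_N(\gamma^*)+\Pi^\eta+\eta+o(1)$. Letting $\eta\to0$ completes the proof.
\end{proof}

\section{Discrete-time robust hedging problem}
Let $x^1$ be an observed risk factor. It causes a loss $x^2$ that cannot be hedged, and a loss $x^3$ that can be hedged with an instrument of effectiveness $b$:
$$x^1_{k+1}=B^1_{k+1},\qquad x^2_{k+1}=a_1x^1_k+B^2_{k+1},\qquad x^3_{k+1}=a_2x^1_k+bu_k+B^3_{k+1}.$$
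Take $Q=I$, $R=1$ and $x_0=0$, and let $\Lambda$ contain all priors. The Riccati iteration is stationary after two steps, and
$$\rho=3+a_1^2+\frac{a_2^2}{1+b^2},\qquad V_N=3+(N-1)\rho,\qquad\cR_\gamma=(1+b^2)\sum_{k<N}\Big(u_k+\frac{a_2b}{1+b^2}x^1_k\Big)^2.$$

\begin{theorem}\label{ex}
Let $N\ge2$.

(i) Let $\Gamma=\{b=1,\ a_1\ge0,\ a_1^2+sa_2^2\le1\}$. If $s\ge1$, then $\Pi_N\to0$. If $\frac12<s<1$, then
$$\Pi_N\to s-1-\tfrac12\log(2s-1)>0.$$
If $s=\frac12$, then $c\log N\le\Pi_N\le C\log N$.

(ii) For the arc $\Gamma=\{a_1=0,\ a_2=\sqrt{1+b^2},\ |b|\le1\}$, we have $\Pi_N\ge c\sqrt N$.

(iii) Let $\Gamma=\{a_1=0,\ a_2=1,\ 0\le b\le1\}$. For $u\in\mathcal U$, let $\mathcal E_N=J_N(u)-\max_\Gamma V_N$ be its robust excess and $r_N=\sup_\Gamma\E_\gamma\cR_\gamma(u)$ its worst regret. Then $r_N(1+\mathcal E_N)\ge cN$.
\end{theorem}
\begin{proof}
\textbf{Case (i).} For $s>\frac12$, (H4) holds at $(a_1,a_2)=(1,0)$. The space $\mathbb T$ is the $a_2$-axis, and $\bF=1$, $\bL=\frac12$, $\bH=s-\frac12$. By Theorem \ref{exact} the limit is $\max_{\Sigma\ge0}\{\frac12\log(1+\Sigma)-(s-\frac12)\Sigma\}$, which has the stated value.

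For $s=\frac12$, $\rho$ attains its maximum along the whole curved boundary. Put a smooth prior on $a_2\in[-1,1]$, with $a_1=(1-a_2^2/2)^{1/2}$. For $k\ge1$, the variable $x_k^1$ is independent of the parameter and of the other data up to time $k$. Given $x_k^1$, the ratio $-2u_k/x_k^1$ is an estimator of $a_2$ from data with Fisher information at most $Ck$. By \eqref{vt}, step $k$ contributes at least $c/k$ to $\bar\E\cR_\gamma$. This gives the lower bound. The upper bound is Theorem \ref{log}.

For the other cases, take two models $\gamma,\tilde\gamma$ that differ only in $b$, with optimal gains $K,\tilde K$ on $x^1$. We claim that
\begin{equation}\label{two}
(b-\tilde b)^2\,\E_\gamma\sum_{k<N}u_k^2\le\tfrac14\quad\Longrightarrow\quad\E_\gamma\cR_\gamma+\E_{\tilde\gamma}\cR_{\tilde\gamma}\ge cN(K-\tilde K)^2.
\end{equation}
Under the hypothesis, the relative entropy of the two laws of the data is at most $\frac18$. By Pinsker's inequality their total variation distance is at most $\frac14$. For $k\ge1$ we have $\Prob_\gamma(|x_k^1|\ge1)>0.31$, so the minimum of the two laws gives this event mass at least $0.06$. On it, $(u_k-Kx_k^1)^2+(u_k-\tilde Kx_k^1)^2\ge\frac12(K-\tilde K)^2$. Summing over $k$ proves \eqref{two}.

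\textbf{Case (ii).} Here $V_N$ is constant on $\Gamma$, so $\Pi_N$ is the minimax regret. Suppose a control has worst regret at most $\sqrt N$. Take $\tilde b=-b$ with $b^2=1/(64\sqrt N)$. Then $\E_\gamma\sum u_k^2\le2\sqrt N+2Nb^2\le3\sqrt N$, so \eqref{two} applies. The worst regret is therefore at least $cNb^2$, which has order $\sqrt N$.

\textbf{Case (iii).} We may assume $\mathcal E_N<\infty$. The worst model is $b=0$, and there $\E_\gamma\sum u_k^2=\E_\gamma\cR_\gamma\le\mathcal E_N$. Apply \eqref{two} with $\tilde b=\frac12(1+\mathcal E_N)^{-1/2}$, for which $|K-\tilde K|\ge\tilde b/2$.
\end{proof}

\begin{remark}\upshape
In (iii), every control with regret $O(\sqrt N)$ has robust excess at least of order $\sqrt N$, although $\Gamma$ is convex. So Theorem \ref{log} cannot be obtained from a regret-optimal algorithm.

Learning is nevertheless essential. In (i) with $\frac12\le s<1$, suppose the control is one noise-adapted process for all models, as in \cite{He}. Averaging over $(a_1,a_2)=(0,\pm s^{-1/2})$ shows that its worst cost is at least $3N+(N-1)/s$. This exceeds $\max_\Gamma V_N=4N-1$ by an amount linear in $N$.
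\end{remark}

\section*{Appendix: The proof of Lemma \ref{safe}}
\begin{proof}
\textbf{Step 1: (Stabilization)} By Lemma \ref{basic}(ii) and compactness there are gains $K^1,\dots,K^l$ with the following property. For each $\gamma\in\Gamma$, some index $i=i(\gamma)$ satisfies $|(A+DK^i)^t|\le C_3\alpha^t$ for all $t$. Let $L\ge1$ bound all $|A+DK^i|$ on $\Gamma$. Choose integers $t_i\ge1$ successively so that $C_3\alpha^{t_i}L^{t_1+\dots+t_{i-1}}\le\frac14$.

The safe control works in cycles. A cycle starting from $x$ performs runs $i=1,\dots,l$ in turn, and run $i$ applies $u_k=K^ix_k+\xi_k$ for $t_i$ steps. The cycle stops after the first run that ends in a state of norm at most $|x|/2$, or else after run $l$.

Let $\omega$ be the sum of $|B_{k+1}|+|\xi_k|$ over the steps of the cycle performed so far. Throughout the cycle the state is bounded by $C(|x|+\omega)$. If no run halves the norm, then run $i(\gamma)$ was performed and failed. In that case $|x|/2<|x|/4+C\omega$, so $|x|\le C\omega$. Either way, the final state has norm at most $|x|/2+C\omega$. Cycles have bounded length, and iterating this bound gives (i).

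\textbf{Step 2: (Identification)} Let $\check\gamma$ be a measurable minimizer of $\sum_{k<T}|x_{k+1}-\theta z_k|^2$ over $\theta\in\Gamma$. Put
$$\mathcal L(w)=\sum_{k<T}\big(|wz_k|^2-2\langle wz_k,B_{k+1}\rangle\big).$$
This function is convex, with $\mathcal L(0)=0$ and $\mathcal L(\check\gamma-\gamma)\le0$. If $|\check\gamma-\gamma|\ge\varepsilon/2$, it follows that $\mathcal L\le0$ somewhere on the sphere $|w|=\varepsilon/2$.

Fix $w$ on this sphere. A Gaussian change of measure gives
$$\E_\gamma e^{-\mathcal L(w)/4}=\E_{\gamma+w/2}\exp\Big(-\frac18\sum_{k<T}|wz_k|^2\Big).$$
For $k\ge1$, the vector $z_k$ is one of the $l$ vectors $(x_k,K^ix_k+\xi_k)$. Given $\mathcal F_{k-1}$, each of them is Gaussian with a fixed nondegenerate covariance, whatever the system matrix. A union bound gives $\Prob(|wz_k|\le c\mid\mathcal F_{k-1})\le\frac12$ for small $c$. By successive conditioning, the expectation above is at most $Ce^{-c_3T}$ for some $c_3>0$. Hence $\Prob_\gamma(\mathcal L(w)\le1)\le Ce^{-c_3T}$.

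Let $d=n(n+m)$ and $\tau=e^{-c_3T/(2d)}$. Take a $\tau$-net of the sphere with at most $C\tau^{-d}$ points. With probability at least $1-Ce^{-c_3T/2}$, we have $\mathcal L>1$ on the net. By (i), the Lipschitz constant of $\mathcal L$ on the sphere has mean at most $CT(1+|x_0|^2)$. It thus exceeds $1/\tau$ with probability at most $CT(1+|x_0|^2)\tau$. Outside these two events $\mathcal L>0$ on the sphere, so $|\check\gamma-\gamma|<\varepsilon/2$. Rounding $\check\gamma$ to a finite $\varepsilon/2$-net of $\Gamma$ gives $\hat\gamma_T$ and proves (ii).
\end{proof}

\end{document}
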